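# Compression-Friendly Orderings of Heterogeneous Graphs Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap encoding and the WebGraph format store a graph compactly when its nodes are numbered well. Many methods compute such a numbering, among them the typed-graphlet spectral ordering for heterogeneous graphs. An arbitrary numbering is within a factor $O(\log n)$ of the best one. We prove that no efficient method can guarantee much more. Unless NP has randomized quasi-polynomial time algorithms, graphs that can be ordered to take $O(1)$ bits per edge cannot be efficiently distinguished from graphs that take $(\log n)^{1-\varepsilon}$ bits per edge in every order. The result holds for bipartite graphs with two node types, and it covers the minimum logarithmic gap arrangement problem, document identifier assignment and WebGraph. If NP has no randomized subexponential time algorithms, then the best ratio achievable for gap encoding in quasi-polynomial time is $\log n/(\log\log n)^{\Theta(1)}$.

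## 1 Introduction

Web graphs, social networks and inverted indexes are commonly stored as sorted adjacency lists in which each entry is replaced by its distance from the previous one. The size of this representation depends on the order of the nodes. For a heterogeneous network, such as one that links movies to tags, a good order puts nodes with common neighbors close together.

Carranza, Rossi, Rao and Koh [8] compute such an order from typed graphlets. They weight each edge by the number of instances of a typed pattern that contain it, and sort the nodes by an eigenvector of the resulting Laplacian. For clustering, they give a Cheeger-type guarantee. For compression with the Boldi–Vigna (BV) scheme of WebGraph [7], they report a mean gain of 20.8% but give no guarantee. This raises the question of whether higher-order structure can provably find a good compression whenever one exists.

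The question is open for other ordering methods as well. Chierichetti et al. [10] introduced the underlying problem, MLogGapA, in 2009. Dhulipala et al. [12] proved it NP-hard and observed that every order is an $O(\log n)$-approximation. We know of no earlier result that rules out even a constant factor.

We show that the trivial bound is nearly optimal.

> **Main result (Theorem 2).** There is a constant $B_0$ such that, for every $\varepsilon\in(0,1)$, no randomized quasi-polynomial time algorithm distinguishes the following two cases unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$: some order of a given bipartite graph uses at most $B_0$ bits per edge, or every order uses at least $(\log n)^{1-\varepsilon}$ bits per edge.

The proof rests on a hardness theorem for clustering (Theorem 1). In one case, *all* nodes of one type can be partitioned into small clusters whose members share almost all their neighbors with other members. In the other case, almost no neighbors are shared, even inside *far larger* sets. Compression needs both features. A single good cluster saves almost no space, and enlarging the clusters polynomially changes the number of bits by only a constant factor.

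Section 2 defines the compression models and the reduction. Section 3 proves the clustering theorem, and Section 4 applies it to compression. Section 5 reviews related work and Section 6 concludes.

## 2 Framework

Logarithms are to base 2, and $\mathrm{bits}(x)=1+\lfloor\log x\rfloor$. For positive integers, $\mathrm{bits}(x+y)\le \mathrm{bits}(x)+\mathrm{bits}(y)$. Table 1 collects the parameters of the reduction.

### 2.1 Compression Model

Let $G$ be a simple graph on $n$ nodes. An *order* is a bijection $\pi:V(G)\to\{1,\dots,n\}$.

**Definition 1 (Gap Cost [10, 12]).** The cost of an increasing sequence $p_1<\dots<p_j$ is $\sum_{i<j}\mathrm{bits}(p_{i+1}-p_i)$. The *gap cost* of $\pi$ is the sum, over all nodes, of the cost of the sorted positions of their neighbors.

MLogGapA asks for an order of minimum gap cost. Its bipartite version BiMLogA [12] models inverted indexes. There, one side is ordered and only the adjacency lists of the other side are charged.

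**Definition 2 (BV Cost [7]).** A BV encoder may give each node one other node as a *reference*, and copy neighbors that the two have in common. It does so only if this saves space. It splits the positions of the remaining neighbors into *runs* of consecutive integers and *residuals*. The endpoints of the runs form one increasing sequence and the residuals form another. Both are stored by successive differences, at $\Theta(\mathrm{bits}(x))$ bits for a difference $x$. All other fields of a node without a reference take $O(\log n)$ bits. The *BV cost* of $\pi$ is the total size.

**Note.** Our lower bound allows any references and any splitting, and charges nothing for copying.

**Definition 3 (Incidence System).** An incidence system of degree $d$ has a set $I$ of *items* and a set $L$ of nonempty *lists*, with each item in $d$ lists. For $S\subseteq I$, let $L(S)$ be the set of lists that meet $S$.

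**Note (ownership).** Suppose $|L(S')|\ge(1-\eta)d|S'|$ for all $S'\subseteq S$. By Hall's theorem, each item of $S$ can be made the *owner* of $\lfloor(1-\eta)d\rfloor$ of its lists, with no list owned twice.

### 2.2 Masked Circuits

By the PCP theorem, in the form given by Feige [17], the following problem is NP-hard for some $\varepsilon_0>0$. The input is a CNF formula $\Phi$ with $N$ clauses, with three distinct variables in each clause and five occurrences of each variable. One must decide whether $\Phi$ is satisfiable or *far*, meaning that every assignment violates at least $\varepsilon_0N$ clauses. Throughout, $N$ is sufficiently large.

We use secret sharing, as in zero-knowledge PCPs [16], so that local views of a solution can be sampled without knowing one. Over $\mathbb F_2$, a clause $C$ on $x_1,x_2,x_3$ is violated exactly when $\prod_j(x_j+\beta_j)=1$, for suitable constants $\beta_j$.

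**Definition 4 (Masked Circuit).** Each variable $x$ has two *registers* $x^0,x^1$. Each clause $C$ has a register $z_{C,\alpha}$ and a *gate* for every $\alpha\in\{0,1\}^3$. Arrange $\{0,1\}^3$ in a cycle, and write $\alpha^+$ for the successor of $\alpha$. The gate is joined by *wires* to the five registers in the equation
$$z_{C,\alpha^+}=z_{C,\alpha}+\prod_{j=1}^3\big(x_j^{\alpha_j}+\alpha_j\beta_j\big).$$
Registers and gates are *units*. A *state* of a unit gives a bit to each of its wires. The bits must be equal for a register and must satisfy the equation for a gate.

Suppose that states agree across the 40 wires at the gates of $C$. Summing the eight equations shows that the values $x=x^0+x^1$ satisfy $C$.

A satisfying assignment gives a random *honest execution*: choose all $x^0$ and $z_{C,000}$ uniformly and compute the other bits. Every unit then has a uniformly random state. A unit *involves* its own variable or the variables of its clause, and two units are *related* if they involve a common variable. Pairwise unrelated units have mutually independent honest states. Each unit is related to $O(1)$ others, and the two ends of a wire are related.

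Identify the units with distinct *points* of the smallest possible cube $\{0,1\}^m$, so that $N\le 2^m=O(N)$. Every permutation of the cube can be routed by walks of length at most $2m$, with each point on at most $2m+1$ walks [6]. The wires split into $O(1)$ matchings. Hence each wire has a *route* in the cube between its ends, of length at most $2m$, with each point on $O(m)$ routes.

**Definition 5 (Face).** A *link* is a cube edge or a wire. A *face* is a square of the cube, or a wire together with its route.

Each face has $O(m)$ links, and each point lies on $O(m^2)$ faces.

**Table 1: Parameters.** All except $Q,\ell,k,R$ are $m^{O(1)}$, with absolute exponents.

| Symbol | Value | Role |
|---|---|---|
| $\mu$ | $m^7$ | routing overhead |
| $\delta$ | $\mu^{-3}$ | soundness gap |
| $T$ | $\mu^7$ | repetitions |
| $r$ | $\mu^{56}$ | side of a local cell |
| $q$ | a power of 2 in $[r^3,2r^3)$ | field size |
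| $K$ | $q^{12}$ | degree of the host graph |
| $Q,\ \Lambda$ | $\Lambda=2^m/Q\in[q^{40},q^{55}]$ | host size, points per vertex |
| $M,\ \theta$ | $\theta=M/(2r)\in[8\mu\Lambda,9\mu\Lambda]$ | $M$ local cells per vertex |
| $D$ | Equation (1) | tag coincidences per label |
| $\ell$ | any integer $\ge\log^2N$ | logarithm of the set size |
| $k,\ R$ | $k=4M\ell$, $R=2^{kD}$ | tag length, labels per vertex |

### 2.3 Host Graph and Cells

The *host graph* $\Gamma$ is provided by Lemma 1, with its size $Q$ chosen as in Table 1. It is $K$-regular, vertex-transitive and edge-transitive, and has diameter $O(m^3)$. It comes with a family of subgraphs $K_{q^2,q^2}$, called its *bicliques*.

A *cell* is a connected subgraph of $\Gamma$ of one of the following two kinds. Cells are counted with multiplicity, and $|c|$ is the number of vertices of a cell $c$.

**Definition 6 (Local Cell).** Identify each side of each biclique with $\mathbb F_{q^2}$, and fix $r$ elements of this field. A polynomial of degree at most 5 is *admissible* if it is injective on these elements. The values of a pair of admissible polynomials select $r$ vertices on each side of a biclique. The resulting $K_{r,r}$ is a local cell.

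At least half of the polynomials are admissible. Every vertex lies in the same number of local cells, and this number is at most $q^{38}$ (Lemmas 1 and 2). We repeat all local cells equally often, so that their number $M$ at each vertex is as in Table 1.

**Definition 7 (Face Cell).** Place each point $x$ at an independent uniform vertex $\iota(x)$ of $\Gamma$. For each link $xy$, independently choose a uniform shortest *path* between $\iota(x)$ and $\iota(y)$. The cell of a face is the union of the paths of its links.

Summing over cells of both kinds, put
$$D_u=\sum_{c\ni u}\Big(1-\frac1{|c|}\Big),\qquad D=\Big\lceil\max_uD_u+\delta\theta\Big\rceil. \tag{1}$$

### 2.4 Labels

**Definition 8 (Label).** A label at a vertex $u$ has a *tag* in $\{0,1\}^k$ for each cell containing $u$. It also has a *payload*, consisting of one bit for each wire whose path contains $u$. The payload is *valid* if it gives a state to every unit placed at $u$.

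The *message* of the label on an edge $e\ni u$ consists of the tags of the cells containing $e$ and the bits of the wires whose paths use $e$. Labels at the two ends of $e$ *agree* if their messages on $e$ are equal.

Call $u$ *plain* if some set of pairwise unrelated units contains an end of every wire through $u$. We define a distribution $p_u$ on labels at $u$, with independent uniform tags. If $u$ is plain, take a minimal such set of units, give them independent uniform states, and read off the payload. Otherwise take a uniform payload. When $\Phi$ is satisfiable, the payload at a plain vertex is distributed exactly as in an honest execution.

### 2.5 Reduction

#### 2.5.1 Algorithm

> **Algorithm 1: From formulas to incidence systems**
>
> **Input:** a formula $\Phi$ and an integer $\ell\ge\log^2N$.
>
> 1. Build the masked circuit, the host graph and the cells. Stop if the conclusions of Lemma 3(a)–(c) fail.
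> 2. At each vertex $u$, sample $R$ independent labels from $p_u$.
> 3. Discard every label that has an invalid payload, or that has the same tag as one other sampled label at its vertex on more than $D$ cells.
> 4. Form a system $\mathcal S_1$ of degree $K^T$ whose items are the $T$-tuples of surviving labels. Consider an item at the vertices $\mathbf u=(u_1,\dots,u_T)$. For each $\mathbf v=(v_1,\dots,v_T)$ with all $u_iv_i\in E(\Gamma)$, put the item in the list named by the unordered pair $\{\mathbf u,\mathbf v\}$ and by its $T$ messages on these edges.
> 5. **Return** the $m$-th power $\mathcal S$ of $\mathcal S_1$. Its items and lists are $m$-tuples of those of $\mathcal S_1$, and membership is required in every coordinate. Its degree is $d=K^{mT}$.

Different samples count as different labels. Each $p_u$ can be found by exhaustive search, so the running time is $2^{\ell m^{O(1)}}$.

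#### 2.5.2 Discussion

The sample is just large enough to contain configurations in which each tag of a cell $c$ is shared by $|c|$ labels. Honest executions have this form. No small set of labels can share tags noticeably more than this.

The local cells turn this limit into expansion among the labels at a single vertex. The face cells turn it into global consistency. If agreeing labels wind twice around a face before closing up, then their tag is shared by at least $2|c|$ labels, and this cannot happen often.

## 3 Theoretical Analysis

Lemmas 1–3 establish the properties of the host graph and its cells, and Lemma 4 limits the sharing of tags. From this limit we deduce that labels at one vertex rarely send equal messages (Lemma 5), and that a small set of labels with many agreements yields a good assignment (Lemma 6). Lemma 7 shows that honest executions cover the sample almost uniformly. Together these give Theorem 1.

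We call a quantity *tiny* if it is at most $2^{-m}m^{O(1)}$.

The host graph is part of a coset complex of Kaufman and Oppenheim [20]. We prove the properties that we need.

**Lemma 1.** *For every power of two $q$ and every $h\ge4$, there is an explicit $q^{12}$-regular simple graph on $2|\mathrm{SL}_4(\mathbb F_q)|q^{15h-31}$ vertices that is vertex-transitive and edge-transitive, with diameter $O(h^3)$ uniformly in $q$. It has a family of bicliques $K_{q^2,q^2}$, with $q^{14}$ at each vertex.*

*Let $f$ be a real function on the edges at a vertex $u$. Its average over the edges at $u$ of a random biclique containing $u$ has mean $\mathbb Ef$ and variance at most $(2/q)\operatorname{Var}f$.*

*Proof.* Work in $\mathrm{SL}_4(\mathbb F_q[t]/(t^h))$, with elementary matrices $e_{ij}(\cdot)$. Let $\mathcal P$ be the set of polynomials of degree at most 1, and put $\Delta=e_{12}(\mathcal P)e_{34}(\mathcal P)$. For $x,y\in\mathcal P$, define
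$$W_{x,y}=\left\{z\begin{pmatrix}x&xy\\1&y\end{pmatrix}:z\in\mathcal P\right\}.$$
The span $W$ of these spaces has dimension $3+4+2+3=12$. Identify $w\in W$ with the block matrix $\left(\begin{smallmatrix}I&w\\0&I\end{smallmatrix}\right)$. Then $W_{0,0}=e_{23}(\mathcal P)$, and its conjugates under $\Delta$ are the $W_{x,y}$. So $U^+=W\Delta$ is a group of order $q^{16}$. Swapping the two blocks of coordinates preserves $\Delta$ and maps $U^+$ to a block lower triangular group $U^-\supseteq e_{41}(\mathcal P)$. Thus $U^+\cap U^-=\Delta$.

The vertices are the left cosets of $U^+$ and $U^-$. The edges are the pairs $\{gU^+,gU^-\}$, and they correspond to the cosets $g\Delta$. Left multiplication and the swap give transitivity.

For the diameter, use $[e_{ij}(x),e_{jl}(y)]=e_{il}(xy)$. By repeatedly halving the exponent, every elementary matrix with a monomial entry is a word of length $O(h^2)$ in $U^+\cup U^-$. Gaussian elimination over this local ring writes every group element as a product of $O(1)$ elementary matrices.

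The groups $e_{23}(\mathcal P)$ and $e_{41}(\mathcal P)$ commute, so the edges given by a left coset of their product form a biclique. The bicliques at the vertex $U^+$ correspond to the $q^{14}$ cosets of $e_{23}(\mathcal P)$ in $U^+$. The edges at this vertex correspond to $W$, and a random biclique selects $w+W_{x,y}$ with $w,x,y$ uniform.

A nonzero linear functional on $W$ vanishes on $W_{x,y}$ with probability at most $2/q$. Indeed, for some fixed $z$ its value is a nonzero polynomial of degree at most 2 in the coefficients of $x$ and $y$, and the Schwartz–Zippel lemma applies. Averaging over cosets of $W_{x,y}$ keeps exactly those characters of $W$ that are trivial on $W_{x,y}$. Parseval's identity gives the variance bound. ∎

**Lemma 2.** *Each vertex lies in $M$ local cells, each edge in $Mr/K$, and each pair of vertices in at most $Mr/q^2$.*

*Let $(\Pi_e)_{e\ni u}$ be symmetric $p\times p$ matrices with eigenvalues in $[0,1]$ and average $\bar\Pi$. For a random local cell $c\ni u$, let $\Pi_c$ be their average over the $r$ edges of $c$ at $u$. Then*
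$$\mathbb E\operatorname{tr}(\Pi_c-\bar\Pi)^6=O(p/r^3).$$

*Proof.* Admissible polynomials are closed under composition with the affine bijections of $\mathbb F_{q^2}$, which act 2-transitively. Together with Lemma 1, this gives the three counts.

Let $\Pi_B$ be the average over the biclique $B$ from which $c$ was selected. We have $\|\Pi_B-\bar\Pi\|\le1$. Applying Lemma 1 to each entry gives
$$\mathbb E\operatorname{tr}(\Pi_B-\bar\Pi)^6\le\mathbb E\operatorname{tr}(\Pi_B-\bar\Pi)^2\le 2p/q.$$

Given $B$, write $\Pi_c-\Pi_B=\frac1r\sum_iY_i$, where $Y_i=\Pi_{e_i}-\Pi_B$. At the cost of a factor 2, drop the admissibility condition. The $Y_i$ are then 6-wise independent, with mean zero and norm at most 1. In the expansion of $\mathbb E\operatorname{tr}(\sum_iY_i)^6$, a term vanishes if some index occurs exactly once. There are $O(r^3)$ other terms, each at most $p$ in absolute value. The triangle inequality for the Schatten 6-norm and $q\ge r^3$ finish the proof. ∎

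**Lemma 3.** *With probability $1-o(1)$:*

*(a) at least $\Lambda/2$ points are placed at each vertex;*

*(b) each vertex lies in at most $\mu\Lambda$ face cells, and each edge in at most $\mu\Lambda/K$;*

*(c) the numbers $D_u$ differ by at most $\delta\theta/2$;*

*(d) a tiny fraction of the vertices are not plain.*

*Proof.* Part (a) is a Chernoff bound. There are $O(m^22^m)$ face cells, each with $O(m^4)$ vertices and edges. By transitivity, the counts in (b) have means $O(m^6\Lambda)$ and $O(m^6\Lambda/K)$, and all $D_u$ have the same mean.

Each face shares a point with $O(m^3)$ others. The faces therefore split into $O(m^3)$ classes, in each of which the cells are independent. Apply Bernstein's inequality to each class and take a union bound. All the sums in (b) and (c) are then within $O(m^4\sqrt{\mu\Lambda})$ of their means. Since $\Lambda\ge q^{40}$, this is both $o(\Lambda/K)$ and $o(\delta\theta)$.

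For (d), call two wires *near* if an end of one is related to an end of the other. There are $O(N)$ near pairs. Wires with no common end have independent paths, each containing $u$ with probability $O(m^3/Q)$. So, except with the tiny probability $O(Nm^6/Q^2)$, any two near wires through $u$ share an end.

In that case, sharing an end is an equivalence relation on the wires through $u$. Each class is a star because the circuit is bipartite. The centers of different stars are unrelated, so $u$ is plain. Markov's inequality gives (d). ∎

Fix a placement that satisfies Lemma 3. Each vertex then lies in at most $2M$ cells and on the paths of at most $\mu\Lambda$ wires. Also $M-\theta\le D_u\le M-\theta+\theta/8$. Hence
$$M-\theta\le D,\qquad D+1\le M-\theta/2,\qquad D+1-2\delta\theta\le D_u\le D-\delta\theta. \tag{2}$$

For a set $S$ of labels, let $S_c$ be those at vertices of $c$, and let $y_c(S)$ be the number of distinct tags that they give to $c$.

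**Lemma 4.** *With probability $1-o(1)$, every set $S$ of at most $2^\ell$ sampled labels satisfies*
$$\sum_c\big(|S_c|-y_c(S)\big)\le(D+1)|S|. \tag{3}$$

*Proof.* There are at most $(QR)^j$ sets of size $j$. Fix one and order it. For each label and each of its cells, record an earlier label with the same tag, if there is one. There are at most $j^{2Mj}$ possible records. If (3) fails, the record contains more than $(D+1)j$ equalities, and these all hold with probability at most $2^{-k(D+1)j}$. The failure probability is thus at most $\sum_{j\ge1}(Q\,2^{2M\ell-k})^j=o(1)$. ∎

In Lemmas 5 and 6 we assume the conclusion of Lemma 4 and consider only surviving labels.

**Lemma 5.** *Let $S$ be a set of at most $2^\ell$ labels at one vertex $u$. Let $\mathrm{msg}(S)$ be the number of distinct pairs $(e,\text{message on }e)$ that they produce. Then $\mathrm{msg}(S)\ge(1-\mu^{-8})K|S|$.*

*Proof.* Suppose $|S|\ge2$. A local cell $c\ni u$ partitions $S$ into classes according to its tag. Call a class *small* if it has at most $\min(|S|/2,8r)$ elements. We claim that a random $c$ has at least $|S|/(64r^2)$ small classes in expectation.

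- If $|S|\ge16r$, then (2) and (3) give $\mathbb E\,y_c(S)\ge\theta|S|/(2M)=|S|/(4r)$. At most $|S|/(8r)$ classes are not small.
- If $|S|<16r$, then step 3 and (2) show that two labels of $S$ differ on at least $\theta/2$ local cells. So a small class exists with probability at least $1/(4r)$.

Let $\Pi_e$ be the orthogonal projection of $\mathbb R^S$ onto the functions of the message on $e$. Define the conductance of $Z\subseteq S$ by
$$\phi(Z)=\langle\mathbf 1_Z,(I-\bar\Pi)\mathbf 1_Z\rangle/|Z|.$$
A message on an edge of $c$ includes the tag of $c$. So $\Pi_c\mathbf 1_Z=\mathbf 1_Z$ for every class $Z$ of $c$. The indicators of these classes are orthogonal, and Jensen's inequality gives
$$\sum_Z\phi(Z)^6\le\operatorname{tr}(\Pi_c-\bar\Pi)^6.$$
By Lemma 2 and the claim, some small class $Z$ of some cell has $\phi(Z)\le\gamma$, where $\gamma=O(r^{-1/6})$ does not depend on $S$.

Suppose a message on $e$ is sent by $i\ge1$ labels in $Z$ and $j\ge1$ labels outside $Z$. It contributes $ij/(i+j)\ge1/2$ to $\langle\mathbf 1_Z,(I-\Pi_e)\mathbf 1_Z\rangle$. Therefore
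$$\mathrm{msg}(S)\ge\mathrm{msg}(Z)+\mathrm{msg}(S\setminus Z)-2\gamma K|Z|.$$
Put $\lambda(S)=\log\min(|S|,16r)$. Since $Z$ is small, $\lambda(Z)+1\le\lambda(S)$. Induction from singletons gives $\mathrm{msg}(S)\ge(1-2\gamma\lambda(S))K|S|$. Finally, $2\gamma\log(16r)\le r^{-1/7}=\mu^{-8}$. ∎

A *partial cover* is a graph $F$ on a set of labels with two properties. Each edge joins labels that agree on an edge of $\Gamma$, and each label has at most one edge above each edge of $\Gamma$. We write $|F|$ for the number of labels.

**Lemma 6.** *If $\Phi$ is far, then every partial cover with at most $2^\ell$ labels has average degree at most $(1-\delta)K$ and spectral radius at most $K\sqrt{1-\delta^2}$.*

*Proof.* Suppose the degree bound fails. Pass to a subgraph $F$ of maximum average degree, which has minimum degree at least $K/3$. A *hole* is a pair $(X,e)$ such that $e$ is an edge at the vertex of $X\in F$, but $X$ has no edge above $e$. There are at most $\delta K|F|$ holes.

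For a cell $c$, let $F_c$ be the part of $F$ above the vertices and edges of $c$. Let $\mathrm{comp}(c)$ be its number of components, and put
$$\sigma(c)=|F_c|/|c|-\mathrm{comp}(c).$$
The tag of $c$ is constant on each component. Also, $\sum_c|F_c|(1-1/|c|)$ is the sum of $D_u$ over the labels of $F$, where $u$ is the vertex of the label. So (2) and (3) give
$$\sum_c\sigma(c)\le2\delta\theta|F|. \tag{4}$$

*Step 1: local cells.* A component $Z$ of $F_c$ contributes $1-|Z|/(2r)$ to $-\sigma(c)$. It is a simple bipartite graph, so it has at most $|Z|^2/4$ edges. Its number $H_Z$ of holes on edges of $c$ therefore satisfies $H_Z\ge r|Z|(1-|Z|/(2r))$.

If $|Z|\ge r/6$, the contribution is at most $6H_Z/r^2$. Each hole is counted in $Mr/K$ local cells, so these components contribute at most $12\delta\theta|F|$ in total.

If $|Z|<r/6$, the labels of $Z$ have degree below $r/6$ in $F_c$. Apply Lemma 2 with $p=1$ to the indicator of the edges present at a label. By Markov's inequality, this label has such low degree in only $O(M/r^3)$ local cells. These components contribute $O(M|F|/r^3)\le\delta\theta|F|$. Thus
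$$\sum_{c\text{ local}}\sigma(c)\ge-13\delta\theta|F|. \tag{5}$$

*Step 2: face cells.* A component of $F_c$ with no holes on edges of $c$ is a covering of the connected graph $c$. Call it a *sheet* if it has one label above each vertex. Otherwise it has at least $2|c|$ labels.

Let $o_c$ be the number of labels of $F_c$ outside sheets, and let $H_c$ be the number of holes on edges of $c$. At most $o_c/(2|c|)+H_c$ components are not sheets, so $\sigma(c)\ge o_c/(2|c|)-H_c$. By Lemma 3(b), the sum of $H_c$ over face cells is at most $\delta\theta|F|$. Now (4) and (5) give
$$\sum_{c\text{ face}}o_c/|c|\le32\delta\theta|F|. \tag{6}$$

*Step 3: decoding.* Let $\Omega$ be the set of pairs $(x,X)$, where $x$ is a point and $X\in F$ is a label at $\iota(x)$. Then $|\Omega|\ge\Lambda|F|/2$. Call $(x,X)$ *regular* if $X$ lies in a sheet for every face through $x$. A face has $O(m)$ points and its cell has $O(m^4)$ vertices. By (6), the fraction of irregular pairs is $O(m^5\delta\mu)=O(m^{-9})$.

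Let $\mathbf e_i$ be the $i$-th unit vector. Define an involution $\tau_i$ of $\Omega$ as follows. Starting from $(x,X)$, lift to $F$ the path of the link from $x$ to $x+\mathbf e_i$. If the lift exists and ends at $X'$, map the pair to $(x+\mathbf e_i,X')$. Otherwise fix the pair. At a regular pair every such lift exists, and $\tau_i\tau_j=\tau_j\tau_i$ there, because squares are faces.

For $z\in\{0,1\}^m$, put $\tau^z=\tau_m^{z_m}\cdots\tau_1^{z_1}$. Call $(\omega,z)$ *good* if $\tau_j^{z_j}\cdots\tau_1^{z_1}\omega$ is regular for all $0\le j\le m$. These maps are bijections, so a random $(\omega,z)$ is good with probability $1-O(m^{-8})$. Fix an $\omega$ for which this bound holds over $z$, and let $x_0$ be its point.

Put $\omega_x=\tau^{x+x_0}\omega$, and call $x$ good if $(\omega,x+x_0)$ is good. For good $x$, the pair $\omega_x$ is regular and has point $x$. Commuting $\tau_i$ past $\tau_m,\dots,\tau_{i+1}$ also gives $\tau_i\omega_x=\omega_{x+\mathbf e_i}$ for every $i$.

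Give each unit at a good point $x$ the state in the payload of $\omega_x$. Give the other units arbitrary states. Consider a wire $xx'$ whose route contains only good points. The label of $\omega_x$ lies in a sheet for the face of this wire. Following the route shows that the label of $\omega_{x'}$ lies in the same sheet. The path of the wire lifts inside this sheet, so the two labels give the wire the same bit.

Each point is on $O(m)$ routes. So the states agree across all but $o(N)$ wires, and all but $o(N)$ clauses are satisfied. This contradicts the assumption that $\Phi$ is far.

*Step 4: spectral radius.* This is the usual Cheeger argument. Let $F$ be any partial cover with at most $2^\ell$ labels, and let $f\ge0$ be a unit eigenvector for its largest eigenvalue $\lambda$. Add one vertex with $f=0$, and join each label to it by enough parallel edges to reach degree $K$. The degree bound applies to every level set of $f^2$, so the sum of $|f(X)^2-f(X')^2|$ over all edges is at least $\delta K$. Cauchy–Schwarz gives $(\delta K)^2\le(K-\lambda)(K+\lambda)$. ∎

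A *transversal* chooses one sampled label at each vertex, before any are discarded. It is *consistent* if its labels agree on every edge.

**Lemma 7.** *If $\Phi$ is satisfiable, then with probability $1-o(1)$ there is a distribution on consistent transversals with the following property. The label that it chooses at a uniform vertex is within tiny total variation distance of a uniform sampled label.*

*Proof.* Take an honest execution and one independent uniform tag for each cell. This gives a label at every vertex, and these labels agree on every edge. Let $\rho$ be the density of their joint law with respect to $\prod_up_u$. Let $\rho_U$ be the marginal density on a vertex set $U$. For plain $u$, we have $\rho_{\{u\}}=1$.

Every honest payload has $p_u$-probability at least $2^{-4\mu\Lambda}$. Hence
$$\rho_U\le2^{4\mu\Lambda|U|+k\,\mathrm{ex}(U)},\qquad\text{where }\ \mathrm{ex}(U)=\sum_c\max(|c\cap U|-1,0).$$
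We claim that $\mathrm{ex}(U)\le(D-1)(|U|-1)$ whenever $|U|\ge2$.

- If $|U|\ge4r/\delta$, then $\mathrm{ex}(U)\le\sum_{u\in U}D_u\le(D-\delta\theta)|U|$. This suffices because $(\delta\theta-1)|U|\ge M\ge D$.
- If $|U|<4r/\delta$, then Lemmas 2 and 3 give $\mathrm{ex}(U)\le\binom{|U|}2Mr/q^2+|U|\theta/8\le\frac M2(|U|-1)$. This suffices by (2).

Since $8\mu\Lambda\le M$, it follows that
$$R^{-(|U|-1)}\max\rho_U\le2^{-3M\ell(|U|-1)}\qquad(|U|\ge2).$$

For a sampled label $X$ at $u$, let $w_X$ be the average of $\rho$ over the transversals through $X$. Over the random sample, $\mathbb Ew_X=1$. Two random transversals through $X$ coincide exactly on $U$ with probability at most $R^{-(|U|-1)}$. In that case, the product of their densities has expectation $\mathbb E\rho_U^2\le\max\rho_U$. So for plain $u$,
$$\mathbb Ew_X^2\le(1+2^{-3M\ell})^{Q-1}\le1+2^{-2m}.$$
For other $u$, we have $\mathbb E|w_X-1|\le2$. By Lemma 3(d) and Markov's inequality, the average of $|w_X-1|$ over all labels is tiny with probability $1-o(1)$.

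Now choose a transversal with probability proportional to $\rho$. It is consistent, and its label at a uniform vertex is $X$ with probability proportional to $w_X$. ∎

**Theorem 1.** *There is an absolute constant $c_0\ge 1$ such that Algorithm 1 runs in time $2^{\ell\log^{c_0}N}$ and, with probability $1-o(1)$, its output has the following properties.*

1. *If $\Phi$ is satisfiable, then $I$ is nonempty and has a partition into parts $P$ of size at most $2^{\log^{c_0}N}$ with*
$$\sum_P|L(P)|\le N^{-1/2}d|I|.$$
2. *If $\Phi$ is far, then $|L(S)|\ge0.99\,d|S|$ for every set $S$ of at most $2^\ell$ items.*

The size of the parts does not depend on $\ell$. This is the source of the gap in Section 4.

*Proof.* (1) First build the system without discarding labels, and let $I'$ be its set of items. Take $mT$ independent transversals from Lemma 7. Their product is a *block* of $Q^{mT}$ items. A list that meets the block contains exactly $2^m$ of its items, since each of its $m$ unordered pairs can be oriented in two ways. A random item of a random block is within tiny distance of uniform on $I'$. So all but a tiny fraction of the items lie in a random block with probability at least $R^{-mT}/2$.

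Draw $2mR^{mT}$ independent blocks. Each of these items is missed with probability at most $e^{-m}$. Hence some choice of blocks leaves only a tiny fraction of $I'$ uncovered. Assign each covered item to the first block that contains it, and make the other items singletons. Then
$$\sum_P|L(P)|\le\big(2m2^{-m}+\text{tiny}\big)\,d|I'|.$$
A label is discarded because of its tags with probability at most $R\,2^{2M}2^{-k(D+1)}=2^{2M-k}$. Invalid payloads occur only at vertices that are not plain. So with probability $1-o(1)$, a tiny fraction of the labels are discarded and $|I|\ge|I'|/2$. Restrict the partition to $I$.

(2) Let $S$ be a set of at most $2^\ell$ items of $\mathcal S_1$. For each coordinate $i$ and each vertex, apply Lemma 5 and Hall's theorem to the labels that occur there in $S$. Each such label becomes the only owner at its vertex of at least $(1-2\mu^{-8})K$ of its pairs (edge, message).

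Join two labels of coordinate $i$ if they agree on an edge and both own the corresponding pair. This gives a partial cover $F_i$. By Lemma 6, the tensor product $F_1\otimes\dots\otimes F_T$ has spectral radius at most $K^T(1-\delta^2)^{T/2}\le K^Te^{-\mu/2}$. It therefore has at most $K^Te^{-\mu/2}|S|$ edges inside $S$.

Of the $K^T|S|$ incidences between $S$ and lists, at least a $1-2T\mu^{-8}$ fraction are owned in every coordinate. A list has at most two such incidences, one at each member of its unordered pair. If it has two, they form an edge of the tensor product, and this edge determines the list. Hence
$$|L(S)|\ge(1-3/\mu)K^T|S|.$$

Finally, let $S$ be a set of at most $2^\ell$ items of $\mathcal S$. Apply ownership to each of its $m$ projections to $\mathcal S_1$. Each item then owns at least $(1-4/\mu)^md\ge0.99d$ lists in all coordinates, and no two items own the same list. ∎

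## 4 Graph Compression

### 4.1 From Clusters to Orders

Let $\log^2N\le\ell\le N^{1/4}$, and put
$$a=\lceil\log^{c_0}N\rceil,\qquad b=\lceil\ell\log^{c_0+1}N\rceil=o(\sqrt N).$$
Take the output of Algorithm 1, and assume that
$$I\ne\varnothing\quad\text{and}\quad|L|\le N^{-1/2}d|I|. \tag{7}$$
This is automatic in case 1 of Theorem 1.

We build a graph $G$ with two node types. Each item becomes four *groups* of $a$ item nodes, and each list becomes $b$ list nodes. For each list node $y$ and each item $X$ of its list, join $y$ to all nodes of one independently chosen random group of $X$.

There are $J=bd|I|$ such pairs $(y,X)$. The graph has $aJ$ edges and $n<2^b$ nodes.

**Lemma 8.** *In case 1 of Theorem 1, some order of $G$ has gap cost and BV cost $O(aJ)$. In case 2, with probability $1-o(1)$, every order has gap cost and BV cost $\Omega(\ell J)$, even if only the list nodes are charged.*

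*Proof.* In case 1, keep each group, each item, each part, and the nodes of each list consecutive.

For a list node, the gaps inside a group cost $a-1$ bits, and a gap between groups in the same part costs $O(a)$ bits. Over all list nodes, there are at most $b\sum_P|L(P)|$ other gaps. Each costs at most $b$ bits, for a total of $o(J)$.

An item node pays at most $2b$ bits for each of its $d$ lists, which gives at most $8aJ$ in total. So the gap cost is $O(aJ)$. A subsequence costs no more than the whole sequence, so the BV cost is $O(aJ+nb)=O(aJ)$.

In case 2, we first limit copying. Fix distinct list nodes $y,y'$, where the list of $y$ has $j$ items. Let $Z$ be the number of items at which they choose the same group. Then $\mathbb E2^Z\le(5/4)^j$, so $\Pr[Z>j/2+3b]\le2^{-3b}$. By a union bound, we may assume $Z\le j/2+3b$ for all pairs.

Fix any order and any references. Call $(y,X)$ *fresh* if the chosen group is not adjacent to a reference of $y$. At least $J/2-3b^2|L|\ge0.48J$ pairs are fresh. For each item, take the group with the most fresh pairs, and let one of its nodes *represent* the item. At least $0.12J$ edges at representatives are not copied by their list nodes.

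Cut the order into *windows* of $2^\ell$ positions. Let $S$ be the set of items represented in one window. Keep one incidence with $S$ for each list in $L(S)$, and drop the rest. This drops at most $0.01d|S|$ incidences, each of which accounts for at most $b$ edges at representatives. Hence there are at least $0.11J$ distinct pairs ($y$, window) in which the window contains an uncopied neighbor of $y$.

For at most $aJ/2^\ell=o(J)$ of these pairs, the window consists of $2^\ell$ neighbors of $y$. In every other pair, the window contains a residual or an endpoint of a run. By subadditivity of $\mathrm{bits}$, an increasing sequence that meets $j$ windows costs at least $\ell(j-2)/2$. Each list node has two sequences, so the BV cost is
$$\Omega\big(\ell\,(0.1J-4b|L|)\big)=\Omega(\ell J).$$
The bound for the gap cost is the case with no references and no runs. ∎

### 4.2 Inapproximability

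**Theorem 2.** *There are constants $B_0$ and $c_1$ for which the following holds, both for gap cost and for BV cost. Suppose a randomized quasi-polynomial time algorithm distinguishes the bipartite $n$-node graphs that have an order of cost at most $B_0|E(G)|$ from those in which every order costs at least $g(n)|E(G)|$.*

1. *If $g(n)=(\log n)^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*
2. *If $g(n)=\log n/(\log\log n)^{c_1}$, then $\mathrm{NP}\subseteq\bigcap_{\xi>0}\mathrm{BPTIME}(2^{n^\xi})$.*

*Proof.* Given $\Phi$, run Algorithm 1. If it stops early or (7) fails, answer that $\Phi$ is far. Otherwise build $G$ and run the distinguisher. This takes time $2^{b^{O(1)}}$.

Apply Theorem 1 and Lemma 8. With probability $1-o(1)$, a satisfiable formula gives a graph with optimal cost $O(1)$ per edge. With probability $1-o(1)$, a far formula is either rejected at once or gives cost per edge $\Omega(\ell/a)\ge b/\log^{2c_0+2}N$. Recall that $\log n<b\le n$.

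For part 1, take $\ell=\lceil(\log N)^{(2c_0+2)/\varepsilon}\rceil$. The lower bound is at least $b^{1-\varepsilon}\ge g(n)$, and the time is quasi-polynomial in $N$.

For part 2, take $c_1=2c_0+3$ and $\ell=\lceil N^\xi\rceil$, for an arbitrarily small constant $\xi>0$. The lower bound is at least $b/(\log b)^{c_1}\ge g(n)$, and the time is $2^{N^{O(\xi)}}$. ∎

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no randomized quasi-polynomial time algorithm approximates MLogGapA, BiMLogA or the minimum BV cost within $(\log n)^{1-\varepsilon}$, for any $\varepsilon\in(0,1)$.*

*Proof.* Evaluate the order that the algorithm returns, and apply Theorem 2 with $\varepsilon/2$. For BiMLogA, order only the item nodes and use the last clause of Lemma 8. ∎

**Note.** Corollary 1 applies to the typed-graphlet spectral ordering of [8]. It still applies if one tries every typed graphlet on polylogarithmically many nodes and keeps the best result, since this takes quasi-polynomial time.

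### 4.3 Tightness

A simple algorithm shows that some loss of $\log\log n$ in Theorem 2 is necessary.

**Corollary 2.** *MLogGapA has a quasi-polynomial time approximation with ratio $O(\log n\cdot\log\log\log n/\log\log n)$. Hence, if $\mathrm{NP}\not\subseteq\bigcap_{\xi>0}\mathrm{BPTIME}(2^{n^\xi})$, the best ratio achievable in quasi-polynomial time is $\log n/(\log\log n)^{\Theta(1)}$.*

*Proof.* Ignore adjacency lists with fewer than two entries. Let $w$ be the total length of the others, so that $\mathrm{OPT}\ge w/2$. Weight each node by the number of these lists that contain it. The *price* of a node set is the number of lists that meet it without being contained in it.

Put $s=\lceil\log n\rceil$, and cut an optimal order into windows of length $s$ at a random offset. A gap $x$ is separated with probability $\min(1,x/s)=O(\mathrm{bits}(x)/\log s)$. So some partition into sets of size at most $s$ has total price $O(\mathrm{OPT}/\log s)$.

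Run greedy weighted set cover over all sets of size at most $s$, and stop when the uncovered weight is at most $w/\log s$. The total price paid is $O(\mathrm{OPT}\log\log s/\log s)$. Assign each covered node to the first chosen set that contains it, make the other nodes singletons, and concatenate the parts.

Gaps inside parts cost $O(w\log s)$ in total. The number of other gaps is at most the total price plus the uncovered weight, and each costs $O(\log n)$. This gives the stated ratio. The lower bound follows from Theorem 2. ∎

## 5 Related Work

***Orderings for Graph Compression.*** Boldi and Vigna [7] introduced the BV scheme. Chierichetti et al. [10] formulated MLogGapA and the related problem MLogA, which charges the logarithm of the length of each edge. Dhulipala et al. [12] proved MLogGapA NP-hard, introduced BiMLogA, and developed a recursive bisection heuristic. Their NP-hardness theorem is the closest predecessor of Theorem 2. Mestre and Pupyrev [23] give approximation algorithms for MLogA, to which our lower bound does not apply. The use of typed graphlets for ordering is due to Carranza et al. [8], building on the motif clustering of Benson, Gleich and Leskovec [5].

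***Expansion and Dense Subgraphs.*** Applebaum, Barak and Wigderson [3] use the difficulty of detecting a planted set with few neighbors as an average-case assumption. Chlamtáč, Dinitz and Makarychev [11], Chen [9], and Ghoshal and Louis [18] obtain hardness for bipartite expansion problems from conjectures on dense random subgraphs, small-set expansion and unique games. Khot [21] and Manurangsi [22] prove worst-case hardness for densest subgraph problems by subexponential reductions. Papp, Anegg and Yzelman [24] transfer such bounds to balanced hypergraph partitioning. These results concern a single set, or partitions with little slack in the size of the parts. They do not provide the combination in Theorem 1: a partition of all items, together with a large gap between the logarithms of the two set sizes.

***Techniques.*** Several ingredients come from earlier work. The host graph is taken from the complexes of Kaufman and Oppenheim [20], and Bafna, Minzer and Vyas [4] route PCPs through high-dimensional expanders. Local simulation by secret sharing appears in Dwork et al. [16]. Bundling tags into messages follows distance amplification for codes [1, 2], and codes on coset complexes are studied by Dinur, Liu and Zhang [13]. Lemma 2 is a trace-moment argument under bounded independence, in the spirit of [15]. Step 3 of Lemma 6 is a cone argument in the style of Gromov [19], applied to near-coverings as studied by Dinur and Meshulam [14]. What we add is the use of random labels sampled just above the threshold for a consistent transversal. The single inequality (3) then yields both expansion and soundness.

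## 6 Conclusion

Typed-graphlet spectral orderings have an approximation guarantee for clustering. Under a standard complexity assumption, neither they nor any other efficient ordering can have a comparable guarantee for gap-based compression. In the worst case, an arbitrary order is optimal up to a factor $(\log n)^{\varepsilon}$, even with two node types and even when a constant number of bits per edge is achievable.

The reduction is randomized and its exponents are large, so the result does not conflict with the gains observed on real networks. It shows that a proof of such gains must use properties of the input. It remains open whether the reduction can be derandomized, and whether every constant factor is NP-hard.
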